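\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eps}{\epsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Ch}{\mathcal{T}}

\title{Insertions versus Deletions in\\ Outlier-Robust Learning of Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary that corrupts a distribution in total variation distance both deletes clean data and inserts outliers. Against this adversary, efficient learners for Ising models under Dobrushin's condition lose a logarithmic factor over the optimal error. We ask which of the two operations causes the loss, and show that neither does on its own. Suppose that an $\eps_-$ fraction of the data is deleted and an $\eps_+$ fraction is inserted, and let $\eps$ be the larger rate. We give a polynomial time algorithm with error
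\[
O\big(\eps+\sqrt{\eps_+\eps_-}\,\log(1/\eps)\big)
\]
and a matching Statistical Query lower bound. In time $(d/\eps)^{O(k)}$ the second term shrinks by a factor of $k^2$, for $k\le\log^{0.49}(1/\eps)$, and this is also tight. The algorithm extends to general exponential families.
\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

The Ising model is the basic graphical model for binary variables with pairwise interactions. This paper is about learning a high-temperature Ising model from data that has been tampered with.

\begin{definition}[Ising Models under Dobrushin's Condition]
For a symmetric matrix $\theta\in\R^{d\times d}$ with zero diagonal, the Ising model without external field is the distribution $P_\theta(x)\propto\exp(\sum_{i<j}\theta_{ij}x_ix_j)$ on $\{\pm1\}^d$. Fix a constant $\eta\in(0,1)$. We write $\mathcal I_d$ for the class of these models with $\max_i\sum_j|\theta_{ij}|\le1-\eta$.
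\end{definition}

Suppose that the samples come from a distribution within total variation distance $\eps$ of some $P\in\mathcal I_d$. With unlimited time, $P$ can be learned to error $O(\eps)$. Diakonikolas, Kane, Stewart and Sun~\cite{DKSS21} achieved error $O(\eps\log(1/\eps))$ in polynomial time. Diakonikolas, Kane and Sun~\cite{DKS22} then showed that efficient Statistical Query (SQ) algorithms cannot avoid the logarithm.

The adversary in these results does two different things. It removes part of the clean distribution, as censoring or non-response would, and it adds outliers, as faulty or planted records would. Total variation distance forces the two rates to be equal. We separate them.

\begin{definition}[Contamination with Two Budgets]\label{def:adv}
A distribution $F$ is an \emph{$(\eps_+,\eps_-)$-corruption} of $P$ if there are distributions $P',S,N$ such that
\[
P=(1-\eps_-)P'+\eps_-S\qquad\text{and}\qquad F=(1-\eps_+)P'+\eps_+N .
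\]
The learner receives i.i.d.\ samples from $F$.
\end{definition}

Thus $S$ is deleted and $N$ is inserted. The case $\eps_-=0$ is Huber's model~\cite{Hub64}. The case $\eps_+=0$ is subtractive contamination, which includes truncation to an arbitrary unknown set of mass $1-\eps_-$. The case $\eps_+=\eps_-=\eps$ says exactly that $\dtv(F,P)\le\eps$.

For Gaussians, it is known that the type of contamination matters. Error $O(\eps)$ is SQ-hard under total variation contamination~\cite{DKS17}. With insertions only, it is achievable in polynomial time for the mean, and in time quasi-polynomial in $1/\eps$ for the covariance~\cite{DKK18}. The analyses of such algorithms account for the fraction $\beta$ of inliers that the algorithm itself discards. In particular, the certificate lemma of~\cite{DKK24} for the Gaussian mean contains a term $\sqrt{\beta\eps\log(1/\beta)}$ for $\beta<\eps$. This is the closest precursor of our upper bound that we know. Recent work has also compared the three models in binary hypothesis testing~\cite{VPJ26}, and has studied a restricted form of deletions for the Gaussian mean~\cite{DKP26}. We are not aware of work that determines the efficiently achievable error as a function of both budgets, for any family.

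\subsection{Our Contributions}

We study the following question: \emph{Is the logarithm in robust learning of Ising models caused by the insertions or by the deletions?} The answer is that it multiplies only the geometric mean of the two rates.

Throughout the paper,
\[
\eps=\max(\eps_+,\eps_-)\qquad\text{and}\qquad L=\ln(1/\eps),
\]
and $\eps>0$ is smaller than a sufficiently small constant.

\begin{theorem}[Learning Ising Models with Two Budgets]\label{thm:ising}
Let $1\le k\le L^{0.49}$ be an integer. There is an algorithm that, given $\eps$, $k$ and samples from an $(\eps_+,\eps_-)$-corruption of $P_{\theta^*}\in\mathcal I_d$, uses $(d/\eps)^{O(k)}$ time and samples and returns $P_{\wh\theta}\in\mathcal I_d$ such that, with probability at least $9/10$,
\[
\dtv(P_{\wh\theta},P_{\theta^*})+\|\wh\theta-\theta^*\|_F=O_\eta\Big(\eps+\sqrt{\eps_+\eps_-}\;\frac{L}{k^2}\Big).
\]
\end{theorem}

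An SQ algorithm~\cite{Kea98} accesses $F$ by choosing functions $\psi$ with values in $[-1,1]$ and receiving $\E_F[\psi]$ up to an adversarial additive error, called the tolerance. In this model the bound above cannot be improved.

\begin{theorem}[Matching SQ Lower Bound]\label{thm:sq}
There is an absolute constant $c>0$ such that the following holds for all integers $k\ge1$ and $d\ge L^4$. Consider an SQ algorithm that makes at most $d^{k/8}$ queries of tolerance $d^{-k/8}$ to an $(\eps_+,\eps_-)$-corruption of $P$, and outputs an arbitrary distribution. It cannot guarantee, with probability $2/3$, total variation error at most
\begin{enumerate}
\item $c\,(\eps+\sqrt{\eps_+\eps_-}\,L/k^2)$ for all $P\in\mathcal I_d$, or
\item $c\,(\eps+\sqrt{\eps_+\eps_-}\,\sqrt L/k)$ for all product distributions $P(x)\propto e^{\ip{\theta}{x}}$ on $\{\pm1\}^d$ with $\theta\in[-1,1]^d$.
\end{enumerate}
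\end{theorem}

Taking $k=1$ shows that arbitrary deletions alone, or arbitrary insertions alone, can be handled in polynomial time with the optimal error $O(\eps)$. This remains true as long as
\[
\min(\eps_+,\eps_-)=O\big(\eps/\log^2(1/\eps)\big),
\]
and for SQ algorithms it fails beyond that point. The law is symmetric in the two budgets, even though outliers can be placed anywhere and deletions are confined to where the clean distribution has mass. The algorithm is not told the smaller budget, nor which budget is the smaller one.

For equal budgets, the lower bounds of~\cite{DKS22} have $k^3$ and $k^2$ where ours have $k^2$ and $k$, although theirs also rule out exponentially many queries. Our upper bound has two limitations. Its sample size is polynomial, but larger than the $\widetilde O(d^2/\eps^2)$ of~\cite{DKSS21}. It also leaves open the tight dependence on $k$ near $k=\sqrt L$, where the lower bound falls to $\Theta(\eps)$.

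Our algorithm works for exponential families $P_\theta(x)\propto\exp(\ip{\theta}{T(x)})$, with $\theta$ in a convex set $\Omega\subseteq\R^m$. For $\alpha=1$, the following is the assumption made in~\cite{DKSS21}.

\begin{condition}\label{cond}
There are constants $c_1,c_2>0$ and $\alpha\in[1,2]$ such that every $Q=P_\theta$ with $\theta\in\Omega$ has these properties:
\begin{enumerate}
\item The covariance of $T$ under $Q$ is at least $c_1I$.
\item $\Pr_Q[|\ip{v}{T-\E_QT}|>t]\le2\exp(-c_2t^\alpha)$ for all unit vectors $v$ and all $t>0$.
\item One can sample from $Q$ within total variation distance $\gamma$ in time $\poly(m,1/\gamma)$.
\end{enumerate}
Moreover, $\Omega$ has diameter at most $\exp(\poly(m))$, and a point of $\Omega$ within distance $\gamma$ of the projection of a given point can be found in time $\poly(m,1/\gamma)$.
\end{condition}

\begin{theorem}[Learning Exponential Families with Two Budgets]\label{thm:exp}
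Assume Condition~\ref{cond}, and let $k\ge1$ be an integer. There is an algorithm that, given $\eps$, $k$ and samples from an $(\eps_+,\eps_-)$-corruption of $P_{\theta^*}$ with $\theta^*\in\Omega$, uses $(m/\eps)^{O(k)}$ time and samples and returns $\wh\theta\in\Omega$ such that, with probability at least $9/10$,
\[
\dtv(P_{\wh\theta},P_{\theta^*})+\|\wh\theta-\theta^*\|_2=O\big(\eps+\sqrt{\eps_+\eps_-}\,L^{1/\alpha}/k\big).
\]
\end{theorem}

The product distributions of Theorem~\ref{thm:sq} satisfy the condition with $\alpha=2$, so for them this bound is tight for every $k$. The proof of Theorem~\ref{thm:ising} also covers Gaussians.

\begin{corollary}[Gaussians]\label{cor:gauss}
Let $1\le k\le L^{0.49}$ be an integer. A nondegenerate Gaussian on $\R^d$ with unknown mean and covariance can be learned from an $(\eps_+,\eps_-)$-corruption, in time $(d/\eps)^{O(k)}$ and with probability at least $9/10$, to total variation error $O(\eps+\sqrt{\eps_+\eps_-}\,L/k^2)$.
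\end{corollary}

\subsection{Overview of Techniques}

We first explain the geometric mean. Let $t$ be a centered projection of the sufficient statistics, which on clean data almost always lies in $[-R,R]$. Replace $t$ by a degree-$k$ polynomial $f(t)$ that is close to $t$ on typical points, is at least $-a$ everywhere, and is at most $b$ on $[-R,R]$. Insertions can lower the mean of $f$ by about $a\eps_+$, and deletions can lower it by about $b\eps_-$. The Bernstein--Szeg\H{o} inequality forces $ab\gtrsim(R/k)^2$, and shifted Chebyshev polynomials attain this. The best choice of $a$ and $b$ therefore gives bias of order $\sqrt{\eps_+\eps_-}\,R/k$. For Ising models we split a quadratic form into semidefinite pieces. Each piece typically sits near one end of its range, where polynomials can vary faster, and this improves $k$ to $k^2$.

An algorithm cannot try one polynomial for every direction. Instead, we consider the \emph{signed} measure $D$ given by the data minus the current model, and filter it until its low-degree moments are comparable to its total variation. The resulting weight function, which we call a window, suppresses regions where data is missing as well as regions where it is in excess. The window may discard a small constant fraction of the clean distribution, far more than $\eps$. This is harmless, because we apply the same window to the model before taking a Newton step. The polynomials $f$ appear only in the analysis of that step.

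Several ingredients here are borrowed. The warm start and the use of the current model to refine itself come from~\cite{DKSS21}. Filtering originates in~\cite{DKK16}, and our window is a signed version of the polynomial filters of~\cite{DKS18,GSSV24}. Reweighting the model along with the data is a classical device~\cite{Win95}.

The lower bound is dual to the first paragraph. We show that no low-degree polynomial on the cube does better, by reducing to one variable and applying classical inequalities in the spirit of~\cite{NS94}. A separation argument then yields a corrupted model whose low-degree moments are uniform. We hide it on a small set of coordinates, as in~\cite{DFT15,DKS22}.

\subsection{Organization}
Section~\ref{sec:prelims} collects the facts we use. Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:clip} proves Theorems~\ref{thm:ising} and~\ref{thm:exp} and Corollary~\ref{cor:gauss}. Section~\ref{sec:sq} proves Theorem~\ref{thm:sq}.

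\section{Preliminaries}\label{sec:prelims}

\paragraph{Notation}
We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$. For a signed measure $D$, we write $D[f]=\int f\,dD$, $|D|$ for its total variation measure, and $\|D\|=|D|[1]$. The measure with density $h$ with respect to $Q$ is $hQ$. The \emph{weight} of a polynomial is the sum of the absolute values of its coefficients. In the upper bounds, implicit constants may depend on $c_1,c_2,\eta$.

\paragraph{Exponential Families}
We call a distribution $Q$ \emph{regular} if it has the three numbered properties of Condition~\ref{cond} with $\alpha=1$. The case $\alpha>1$ implies this one after changing $c_2$. The second property gives $\|\ip{v}{T-\E_QT}\|_{L^q}=O(q^{1/\alpha})$ for unit $v$ and $q\ge1$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:lin}
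Let $Q$ be regular and $P\propto e^{\ip{u}{T}}Q$, where $\|u\|_2$ is at most a small constant. Then $dP/dQ=1+\ip{u}{T-\E_QT}+r$ with $\|r\|_{L^2(Q)}=O(\|u\|_2^2)$. In particular, $\dtv(P,Q)=O(\|u\|_2)$.
\end{lemma}

In Definition~\ref{def:adv}, both $F$ and $P$ dominate $(1-\eps)P'$, so $\dtv(F,P)\le\eps$. The following therefore provides a warm start.

\begin{fact}[{\cite[Theorem 1.8 and Section 4]{DKSS21}}]\label{fact:warm}
Under Condition~\ref{cond}, given samples from $F$ with $\dtv(F,P_{\theta^*})\le\eps$, one can compute in time $\poly(m/\eps)$ a point $\theta_0\in\Omega$ such that $\|\theta_0-\theta^*\|_2=O(\eps L)$ with probability at least $99/100$. The class $\mathcal I_d$, with $T(x)=(x_ix_j)_{i<j}$, satisfies Condition~\ref{cond} with $\alpha=1$.
\end{fact}

\paragraph{Concentration for Ising Models}
We need a Hanson--Wright inequality.

\begin{fact}[\cite{AKPS19}]\label{fact:hw}
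Let $X\sim P\in\mathcal I_d$. Then $\E[XX^T]\preceq O(1)\,I$, and for every symmetric matrix $M$ and $q\ge2$,
\[
\|X^TMX-\E[X^TMX]\|_{L^q}=O\big(\sqrt q\,\|M\|_F+q\,\|M\|_2\big).
\]
\end{fact}

These are the degree one and degree two cases of the main theorem of~\cite{AKPS19}, with $\E[X]=0$. The diagonal of $M$ contributes only a constant, and removing it at most doubles $\|M\|_2$. Both statements are classical for $X\sim\mathcal N(0,I)$.

\paragraph{Polynomial Inequalities}
Let $\Ch_n$ be the Chebyshev polynomial, so that $\Ch_n(\cos\vartheta)=\cos n\vartheta$.

\begin{fact}[see, e.g.,~\cite{BE95}]\label{fact:poly}
Let $\phi$ be a real polynomial of degree at most $n$ with $|\phi|\le1$ on $[-1,1]$. Then $|\phi'|\le n^2$ on $[-1,1]$ (Markov), and $|\phi'(0)|\le n\sqrt{1-\phi(0)^2}$ (Bernstein--Szeg\H{o}). The polynomial $\Ch_n$ has weight at most $(1+\sqrt2)^n$ and satisfies
\[
|\Ch_n(y)|\le\max(1,2|y|)^n,\qquad(1-y^2)\Ch_n''=y\Ch_n'-n^2\Ch_n .
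\]
For even $n$, we have $\Ch_n\ge-1$ on all of $\R$.
\end{fact}

\section{Robust Parameter Learning with Two Budgets}\label{sec:alg}

In this section, we reduce the learning problem to the existence of certain polynomials.

\subsection{Learning via Clipping Polynomials}

\begin{definition}[Clipping]\label{def:clip}
Let $Q$ be regular, $\mu=\E_Q[T]$, and $a,b\ge0$. We say that $Q$ is \emph{$(n,\kappa,a,b)$-clippable} if for every unit vector $v\in\R^m$ there is a polynomial $f$ in the variables $T-\mu$, of degree at most $n$ and weight at most $(m/\eps)^{2n}$, such that
\[
\|f-\ip{v}{T-\mu}\|_{L^2(Q)}\le\kappa,\qquad f\ge-a\text{ everywhere},\qquad\|(f-b)_+\|_{L^2(Q)}\le\eps .
\]
\end{definition}

\begin{proposition}\label{prop:main}
There is a constant $\kappa>0$, depending only on $c_1,c_2$, such that the following holds. Let $Q$ be regular and $(n,\kappa,a,b)$-clippable, where $1\le n\le14L$ and
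\[
\rho:=\eps+a\eps_++b\eps_-\le1 .
\]
Let $P\propto e^{\ip{u^*}{T}}Q$ with $\|u^*\|_2\le\sqrt\eps$, and let $F$ be an $(\eps_+,\eps_-)$-corruption of $P$. Then Algorithm~1 uses $(m/\eps)^{O(n)}$ time and samples, and with probability at least $99/100$ returns $u$ with $\|u-u^*\|_2=O(\rho)$.
\end{proposition}

\subsection{The Algorithm}

Below, $K$ is a large integer depending only on $c_1,c_2$. To \emph{estimate} a vector or matrix means to approximate it within $\eps$ in $\|\cdot\|_2$, by averaging over fresh samples from $F$ and $Q$.

\begin{framed}
\noindent\textbf{Algorithm 1: Windowed refinement.}\\
\textbf{Input:} $\eps$, $n$, a sampler for $Q$, and samples from $F$.
\begin{enumerate}
\item Compute an estimate $\wh\mu$ of $\mu=\E_Q[T]$. Let $Z=T-\wh\mu$, and let $\Phi$ be the vector of all monomials in $Z$ of degree at most $n$.
\item Let $\lambda=(m/\eps)^{-8n}$. Compute $\Sigma$ with $\lambda I\preceq\Sigma-\E_Q[\Phi\Phi^T]\preceq3\lambda I$, and let $\Psi=\Sigma^{-1/2}\Phi$.
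\item Let $w_0$ be the indicator of $\|Z\|_2\le m/\eps$. Let $B=(m/\eps)^{O(n)}$ be a multiple of $K$ such that $\|\Psi\|_2\le B$ wherever $w_0=1$.
\item Set $u=0$. Repeat the following $\lceil2L\rceil$ times, with $D=F-(1+\ip{u}{Z})Q$:
\begin{enumerate}
\item For $j=0,\dots,B^2/K^2-1$, compute an estimate $y_j$ of $D[w_j\Psi]$ and set
\[
\psi_j=\ip{y_j}{\Psi}/\|y_j\|_2,\qquad w_{j+1}=w_j\,(1-\psi_j^2/B^2),
\]
with $\psi_j=0$ if $y_j=0$. Let $w$ be the $w_j$ with the smallest $\|y_j\|_2$.
\item Compute estimates $\wh g$ of $g=D[wZ]$ and $\wh H$ of $H=\E_Q[wZZ^T]$. Replace $u$ by $u+\wh H^{-1}\wh g$.
\end{enumerate}
\item Return $u$.
\end{enumerate}
\end{framed}

The next two lemmas describe one round of Step~4. Both assume the setting of Proposition~\ref{prop:main} and that all approximations computed so far are accurate.

\begin{lemma}[Window]\label{lem:window}
We have $0\le w\le w_0$, $\E_Q[1-w]\le2/K^2$, and $\|D[w\Psi]\|_2\le K\|D\|+2\eps$.
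\end{lemma}

\begin{lemma}[Refinement]\label{lem:refine}
If $K$ is large enough, and $\kappa$ is small enough given $K$, then $H\succeq(c_1/2)I$ and $\|u+H^{-1}g-u^*\|_2\le\frac12\|u-u^*\|_2+O(\rho)$.
\end{lemma}

We first deduce the proposition from these lemmas.

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Suppose that all approximations are accurate. Lemma~\ref{lem:refine} gives $\|H^{-1}g\|_2=O(1+\|u-u^*\|_2)$ and $\|\wh H^{-1}\|_2=O(1)$. Therefore
\[
\wh H^{-1}\wh g-H^{-1}g=\wh H^{-1}\big(\wh g-g+(H-\wh H)H^{-1}g\big)
\]
has norm $O(\eps)(1+\|u-u^*\|_2)$. So one round turns an error $\delta$ into an error of at most $0.6\,\delta+O(\rho)$. It follows that $\|u\|_2=O(1)$ throughout, and that the final error is $O(\rho)$.

It remains to bound the resources. Write $\Gamma$ for any quantity of size $(m/\eps)^{O(n)}$. The vector $\Phi$ has $\Gamma$ entries. By H\"older's inequality, each entry of $\Phi\Phi^T$ has second moment at most $O(n)^{4n}\le\Gamma$ under $Q$. By Chebyshev's inequality, $\Gamma$ samples suffice for Step~1 and for approximating $\E_Q[\Phi\Phi^T]$ within $\lambda$. Adding $2\lambda I$ gives $\Sigma$. Since $\|\Psi\|_2\le\|\Phi\|_2/\sqrt\lambda$, a suitable $B$ exists.

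Step~4 needs $\Gamma$ expectations. Each integrand vanishes where $w_0=0$, is bounded by $\Gamma$, and can be evaluated in time $\Gamma$. Hoeffding's inequality and a union bound show that $\Gamma$ samples suffice. Finally, we run the sampler for $Q$ with $1/\gamma$ a large multiple of the number of samples, so that its error adds an arbitrarily small constant to the failure probability.
\end{proof}

\subsection{Analysis of One Round}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $J=B^2/K^2$. Since $|\psi_j|\le B$ on the support of $w_0$, we have $0\le w_{j+1}\le w_j$. Since $\E_Q[\Psi\Psi^T]\preceq I$, each step lowers $\E_Q[w_j]$ by at most $1/B^2$. Markov's inequality gives $\E_Q[1-w_0]=O(\eps^2)$. Thus $\E_Q[1-w]\le J/B^2+O(\eps^2)\le2/K^2$.

For the last claim, we use the measure $|D|$, which the algorithm does not know, as a potential. By telescoping,
\[
\sum_{j<J}|D|[w_j\psi_j^2]=B^2\,|D|[w_0-w_J]\le B^2\|D\| .
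\]
So some $j<J$ has $|D|[w_j\psi_j^2]\le K^2\|D\|$. For this $j$, the Cauchy--Schwarz inequality gives
\[
\|y_j\|_2\le D[w_j\psi_j]+\eps\le\sqrt{|D|[w_j]\cdot|D|[w_j\psi_j^2]}+\eps\le K\|D\|+\eps .
\]
The estimate for the selected window is no larger in norm, and it is within $\eps$ of $D[w\Psi]$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
All $L^q$ norms in this proof are with respect to $Q$. For a unit vector $v$,
\[
v^THv\ge c_1-\sqrt{\E_Q[1-w]}\;\|\ip{v}{Z}\|_{L^4}^2\ge c_1-O(1/K).
\]
We fix $K$ so that this is at least $c_1/2$.

Next we decompose $D$. Let $\beta=(1-\eps_+)/(1-\eps_-)=1+O(\eps)$. By Definition~\ref{def:adv}, $F=\beta P+\nu$, where $\nu=\nu_+-\nu_-$, $\nu_+=\eps_+N$ and $\nu_-=\beta\eps_-S$. These satisfy
\[
\|\nu_+\|=\eps_+,\qquad\|\nu_-\|\le2\eps_-,\qquad0\le\nu_-\le2P .
\]
Lemma~\ref{lem:lin} and $\|u^*\|_2\le\sqrt\eps$ give $\beta\,dP/dQ=1+\ip{u^*}{Z}+r$ with $\|r\|_{L^2}=O(\eps)$. Put $\Delta=u^*-u$ and $\delta=\|\Delta\|_2+\eps$. Then
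\[
D=hQ+\nu,\qquad h=\ip{\Delta}{Z}+r,\qquad\|h\|_{L^2}=O(\delta),\qquad\|D\|=O(\delta).
\]
Consequently,
\begin{equation}\label{eq:g}
g-H\Delta=\E_Q[wrZ]+\nu[wZ].
\end{equation}
The first term has norm $O(\eps)$ by the Cauchy--Schwarz inequality.

To bound the second term, fix a unit vector $v$, and let $f$ be given by Definition~\ref{def:clip}. Since $0\le w\le1$, we have $-a\le wf\le b+(f-b)_+$. Using $\|dP/dQ\|_{L^2}=O(1)$, we obtain
\begin{equation}\label{eq:f}
\nu[wf]\ge-a\eps_+-2b\eps_--2\,\E_P[(f-b)_+]\ge-O(\rho).
\end{equation}

We now compare $f$ with $\ip{v}{Z}$. Let $\xi=f-\ip{v}{Z}$, so that $\|\xi\|_{L^2}\le\kappa+\eps$. As a polynomial in $Z$, it has weight at most $2^n(m/\eps)^{2n}+\sqrt m\le(m/\eps)^{3n}$. If $z$ is its coefficient vector, then $\xi=\ip{\Sigma^{1/2}z}{\Psi}$ and
\[
\|\Sigma^{1/2}z\|_2^2\le\|\xi\|_{L^2}^2+3\lambda\|z\|_2^2\le(\kappa+\eps)^2+3\eps^2\le4\kappa^2 .
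\]
By Lemma~\ref{lem:window},
\[
|\nu[w\xi]|\le|D[w\xi]|+|\E_Q[w\xi h]|\le2\kappa\,\|D[w\Psi]\|_2+2\kappa\,\|h\|_{L^2}=O(K\kappa\delta).
\]
Together with~\eqref{eq:f}, this gives $\ip{v}{\nu[wZ]}\ge-O(\rho+K\kappa\delta)$. This holds for every unit vector $v$, so $\|\nu[wZ]\|_2=O(\rho+K\kappa\delta)$.

By~\eqref{eq:g}, we conclude that $\|H^{-1}g-\Delta\|_2=O(\rho+K\kappa\delta)$. The implicit constant does not depend on $\kappa$, so a small enough $\kappa$ proves the lemma.
\end{proof}

\section{Clipping Polynomials for Exponential Families and Ising Models}\label{sec:clip}

In this section, we construct the polynomials required by Proposition~\ref{prop:main} and prove the upper bounds. Fix an integer $1\le k\le L$ and let $n=14k$.

For $1\le\ell\le R$, we say that a random variable $Y$ \emph{lives in} $[-\ell,R]$ if
\[
\|Y\|_{L^q}\le R/e\ \text{ for }q=100L,\qquad\text{and}\qquad\Pr[Y<-\ell]\le\eps^{100}.
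\]
The first requirement implies $\Pr[|Y|>R]\le\eps^{100}$, so the second is automatic when $\ell=R$. The \emph{scale} of the interval $[-\ell,R]$ is $\max(\sqrt{\ell R}/k,\,R/k^2)$. The main point of the next lemma is that the scale constrains only the product $ab$.

\begin{lemma}\label{lem:cheb}
Let $Y$ satisfy $\|Y\|_{L^4}=O(1)$ and live in an interval of scale at most $\sqrt{ab}$, where $a,b\in[1,1/\eps]$. For each $\sigma\in\{\pm1\}$ there is a univariate polynomial $p$, of degree $n$ and weight at most $(a+b)4^n$, such that $p\ge-a$ on $\R$ and
\[
\|(p(Y)-b)_+\|_{L^2}\le\eps^2,\qquad\|p(Y)-\sigma Y\|_{L^2}\le O(1/a+1/b)+\eps^2 .
\]
\end{lemma}

\begin{proof}
Let the interval be $[-\ell,R]$. Enlarging $\ell$ and $R$ preserves the assumption that $Y$ lives in it. We first replace $\ell$ by $\max(\ell,R/k^2)$, which does not change the scale. We then multiply $\ell$ and $R$ by a common factor of at least one, so that
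\[
\sqrt{\ell R}=k\sqrt{ab},\qquad\gamma:=\sqrt{\ell/R}\in[1/k,1].
\]
Since $n\gamma/2>2\pi$, there is $\vartheta\in[\gamma,3\gamma/2]$ with
\[
\cos n\vartheta=\frac{a-b}{a+b},\qquad\sin n\vartheta=-\frac{2\sigma\sqrt{ab}}{a+b}.
\]
Define
\[
p_0(t)=\frac{b-a}2+\frac{a+b}2\,\Ch_n(y(t)),\qquad y(t)=\cos\vartheta-\frac t{4R}.
\]
Then $p_0(0)=0$, and $p_0\ge-a$ on $\R$ because $n$ is even. From $\Ch_n'(\cos\vartheta)=n\sin n\vartheta/\sin\vartheta$ and $R\gamma=k\sqrt{ab}$, we get
\[
\sigma p_0'(0)=\frac{n\sqrt{ab}}{4R\sin\vartheta}\ge\frac{14k\sqrt{ab}}{6R\gamma}\ge1 .
\]
Let $p=p_0/|p_0'(0)|$. Then $p\ge-a$ and $p'(0)=\sigma$. Since $y(t)$ has weight at most $5/4$, the weight bound follows from Fact~\ref{fact:poly}.

Consider $t\in[-\ell,R]$. Then $-1/4\le y(t)\le\cos\gamma+\gamma^2/4\le1-\gamma^2/5$. Hence $p(t)\le b$ and $1-y(t)^2\ge\gamma^2/7$. The differential equation for $\Ch_n$ and Markov's polynomial inequality give $|\Ch_n''(y(t))|\le14n^2/\gamma^2$. Therefore
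\[
|p''(t)|\le\frac{a+b}2\cdot\frac{14n^2}{16R^2\gamma^2}\le86\Big(\frac1a+\frac1b\Big),
\qquad\text{so}\qquad|p(t)-\sigma t|\le43\Big(\frac1a+\frac1b\Big)t^2 .
\]
Since $\|Y\|_{L^4}=O(1)$, this part of the range contributes $O(1/a+1/b)$ to $\|p(Y)-\sigma Y\|_{L^2}$.

The event $\mathcal E=\{Y\notin[-\ell,R]\}$ has probability at most $2\eps^{100}$. For all real $t$, Fact~\ref{fact:poly} gives $|p(t)|\le(a+b)(2+|t|/R)^n$. As $4n\le100L$, it follows that $\|p(Y)\|_{L^4}\le(a+b)3^n\le\eps^{-17}$. By H\"older's inequality,
\[
\|p(Y)\mathbf 1_{\mathcal E}\|_{L^2}+\|Y\mathbf 1_{\mathcal E}\|_{L^2}\le(\eps^{-17}+O(1))\cdot2\eps^{25}\le\eps^2 .
\]
This gives both remaining claims.
\end{proof}

We now choose the ratio of $a$ to $b$ according to the two budgets.

\begin{lemma}\label{lem:balance}
Let $Q$ be regular with $\mu=\E_Q[T]$, and let $1\le G\le O(L)$. Suppose that for every unit vector $v$, the function $\ip{v}{T-\mu}$ is a signed sum of at most $52$ functions $\ip{v'}{T-\mu}$ with $\|v'\|_2\le2$, each living in an interval of scale at most $G$. Then for every constant $\kappa>0$, the distribution $Q$ is $(n,\kappa,a,b)$-clippable for some $a,b$ with
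\[
a\eps_++b\eps_-=O_\kappa\big(\eps+G\sqrt{\eps_+\eps_-}\big).
\]
\end{lemma}

\begin{proof}
Let $\omega$ be $\sqrt{\eps_-/\eps_+}\in[0,\infty]$, truncated to the interval $[1/G,G]$. For a large constant $C$, put $a_0=CG\omega$ and $b_0=CG/\omega$. Then $C\le a_0,b_0\le CG^2\le1/\eps$ and $\sqrt{a_0b_0}\ge G$.

Apply Lemma~\ref{lem:cheb} with $(a_0,b_0)$ to each summand and its sign, and let $f$ be the sum of the resulting polynomials. Its weight is at most $52\,(2/\eps)(8\sqrt m)^n\le(m/\eps)^{2n}$. Its $L^2$ distance from $\ip{v}{T-\mu}$ is $O(1/C+\eps^2)\le\kappa$. The other two requirements of Definition~\ref{def:clip} hold with $a=52a_0$ and $b=52b_0$.

If no truncation occurred, then $a_0\eps_++b_0\eps_-=2CG\sqrt{\eps_+\eps_-}$. If $\eps_->G^2\eps_+$, this sum is $C(G^2\eps_++\eps_-)\le2C\eps$. The case $\eps_+>G^2\eps_-$ is symmetric.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
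We may assume $k\le L$, since the claimed error is already $O(\eps)$ at $k=\lfloor L\rfloor$. Compute $\theta_0$ by Fact~\ref{fact:warm}. Let $Q=P_{\theta_0}$ and $u^*=\theta^*-\theta_0$, so that $\|u^*\|_2\le\sqrt\eps$.

Every unit projection of $T-\mu$ lives in $[-R,R]$ for some $R=O(L^{1/\alpha})$. So Lemma~\ref{lem:balance} applies with one summand and $G=1+R/k$. By Proposition~\ref{prop:main}, Algorithm~1 returns $u$ with
\[
\|u-u^*\|_2=O\big(\eps+G\sqrt{\eps_+\eps_-}\big).
\]
Let $\wh\theta\in\Omega$ be the projection of $\theta_0+u$ onto $\Omega$, computed within $\eps$. Exact projection does not increase the distance to $\theta^*$, which gives the parameter bound. Lemma~\ref{lem:lin}, applied at $P_{\theta^*}$, gives the total variation bound.
\end{proof}

For Ising models, we gain a factor of $k$ because semidefinite quadratic forms live in lopsided intervals.

\begin{proof}[Proof of Theorem~\ref{thm:ising}]
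We use the same algorithm, with $m=\binom d2$. By the previous proof, it suffices to verify the hypothesis of Lemma~\ref{lem:balance} with $G=O(L/k^2)$ for every $Q\in\mathcal I_d$.

For a symmetric matrix $M$, let $Y_M=X^TMX-\E_Q[X^TMX]$. This is a linear function of $T-\mu$ whose coefficient vector has norm at most $2\|M\|_F$. Every unit projection of $T-\mu$ equals $Y_A$ for some symmetric $A$ with $\|A\|_F\le1$. Group the eigenvalues of $A$ by sign and size to write
\[
A=A_0+\sum_{j=1}^{25}(A_j^+-A_j^-).
\]
Here $\|A_0\|_2\le L^{-1/2}$, and $A_j^\pm$ is positive semidefinite with its nonzero eigenvalues in $(L^{-j/50},L^{-(j-1)/50}]$. All $51$ pieces have Frobenius norm at most $1$.

Let $C$ be a large constant. By Fact~\ref{fact:hw}, $Y_{A_0}$ lives in $[-C\sqrt L,C\sqrt L]$, which has scale $C\sqrt L/k$.

Now let $M=A_j^\pm$. We have $\mathrm{tr}(M)\le L^{j/50}\|M\|_F^2\le L^{j/50}$. Since $M$ is positive semidefinite,
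\[
Y_M\ge-\E_Q[X^TMX]\ge-O(\mathrm{tr}(M))
\]
at every point. Fact~\ref{fact:hw} also gives $\|Y_M\|_{L^q}=O(L^{1-(j-1)/50})$ for $q=100L$. Hence $Y_M$ lives in $[-\ell,R]$ with
\[
\ell=CL^{j/50},\qquad R=CL^{1-(j-1)/50}.
\]
Here $\ell\le R\le CL$ and $\sqrt{\ell R}=CL^{0.51}$. Thus every piece has scale at most $C\max(L^{0.51}/k,\,L/k^2)$. This equals $CL/k^2$ because $k\le L^{0.49}$.
\end{proof}

With more eigenvalue groups, the same proof allows any constant below $1/2$ in place of $0.49$.

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
The algorithm of~\cite{DKK16} finds, in polynomial time and with probability $99/100$, a Gaussian $Q$ within total variation distance $O(\eps L^{3/2})$ of the target $P$. After an affine change of variables, $Q=\mathcal N(0,I)$. Write $P=\mathcal N(z,V)$. When $\dtv(P,Q)$ is below a small constant, $\|z\|_2+\|V-I\|_F=O(\dtv(P,Q))$; see, e.g.,~\cite{AAL23}. So $P\propto e^{\ip{u^*}{T}}Q$ with $T(x)=((x_i)_i,(x_ix_j)_{i\le j})$ and $\|u^*\|_2\le\sqrt\eps$.

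The distribution $Q$ is regular for this $T$. A unit projection of $T-\mu$ consists of a quadratic part, which we split as above, and one linear part, which lives in $[-C\sqrt L,C\sqrt L]$. Lemma~\ref{lem:balance} and Proposition~\ref{prop:main} give $u$ with $\|u-u^*\|_2=O(\eps+\sqrt{\eps_+\eps_-}\,L/k^2)$. We output the Gaussian proportional to $e^{\ip{u}{T}}Q$. Applying Lemma~\ref{lem:lin} to both $u$ and $u^*$ bounds its distance from $P$ by $O(\|u-u^*\|_2+\eps)$.
\end{proof}

\section{SQ Lower Bound with Two Budgets}\label{sec:sq}

In this section, we prove Theorem~\ref{thm:sq}. Implicit constants are now absolute.

Let $s=\lfloor L\rfloor$, and let $U$ be the uniform distribution on $\{\pm1\}^s$. Let $\sigma=1$ if $\eps_-\ge\eps_+$, and $\sigma=-1$ otherwise. We treat the two classes together by setting
\begin{align*}
t(x)&=\frac\sigma s\sum_{i<j}x_ix_j,&G&=s/k^2&&\text{for Ising models,}\\
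t(x)&=\frac1{\sqrt s}\sum_ix_i,&G&=\sqrt s/k&&\text{for product distributions.}
\end{align*}
The hard distribution is $P_0\propto e^{\delta t}U$, where $\delta=c_0G\sqrt{\eps_+\eps_-}$ for a small constant $c_0>0$. Thus the hard Ising model is ferromagnetic when deletions dominate, and antiferromagnetic when insertions dominate.

The first lemma is a converse to the construction of Section~\ref{sec:clip}.

\begin{lemma}\label{lem:dual}
Let $p:\{\pm1\}^s\to[-a,b]$ be a multilinear polynomial of degree at most $k$ with $\E_U[p]=0$. Then $\E_{P_0}[p]\le(a\eps_++b\eps_-)/2$.
\end{lemma}

\begin{proof}
We may assume $p\ne0$, so that $a,b>0$. Let $\phi(y)=p(y,\dots,y)$. For $|y|\le1$, this is the mean of $p$ when the coordinates are independent with mean $y$. Hence $\phi$ maps $[-1,1]$ into $[-a,b]$, and $\phi(0)=0$.

In the product case, $\E_U[tp]=\phi'(0)/\sqrt s$. The Bernstein--Szeg\H{o} inequality, applied to $(2\phi+a-b)/(a+b)$, gives $|\phi'(0)|\le k\sqrt{ab}$. So $G\,\E_U[tp]\le\sqrt{ab}$.

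In the Ising case, define the polynomial $\chi$ by $\chi(y^2)=(\phi(y)+\phi(-y))/2$. It has degree at most $k/2$, maps $[0,1]$ into $[-a,b]$, and satisfies $\chi(0)=0$ and $\E_U[tp]=\sigma\chi'(0)/s$. Two applications of Markov's polynomial inequality give $|\chi''|\le k^4(a+b)$ on $[0,1]$. For $z\in(0,1]$, we therefore have
\[
b\ge\chi(z)\ge z\chi'(0)-k^4(a+b)z^2 .
\]
Taking $z=k^{-2}\sqrt{b/(a+b)}$ yields $\chi'(0)\le2k^2\sqrt{b(a+b)}\le2k^2(\sqrt{ab}+b)$. The same argument for $-\chi$ yields $-\chi'(0)\le2k^2(\sqrt{ab}+a)$.

Now $\sqrt{\eps_+\eps_-}\sqrt{ab}\le(a\eps_++b\eps_-)/2$. Moreover, $\sqrt{\eps_+\eps_-}$ is at most $\eps_-$ when $\sigma=1$, and at most $\eps_+$ when $\sigma=-1$. So in every case,
\[
\delta\,\E_U[tp]\le3c_0(a\eps_++b\eps_-).
\]
By Lemma~\ref{lem:lin}, $\E_{P_0}[p]\le\delta\,\E_U[tp]+O(\delta^2)(a+b)$. Finally,
\[
\delta^2\le c_0^2L^2\eps\min(\eps_+,\eps_-)\le c_0^2\min(\eps_+,\eps_-),
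\]
so the claim follows for small $c_0$.
\end{proof}

\begin{lemma}[Moment Matching]\label{lem:match}
There is an $(\eps_+,\eps_-)$-corruption $F_0$ of $P_0$ such that $\E_{F_0}[\prod_{i\in I}x_i]=0$ whenever $1\le|I|\le k$, and $|dF_0/dU-1|\le1$ everywhere. Moreover, $\dtv(P_0,U)=\Omega(\delta)$.
\end{lemma}

\begin{proof}
Write $x^I=\prod_{i\in I}x_i$. Consider the set of vectors $((\nu_--\nu_+)[x^I])_{1\le|I|\le k}$, where $\nu_\pm$ range over nonnegative measures on $\{\pm1\}^s$ of mass at most $\eps_\pm/2$. This set is convex and compact. Its support function, at the coefficient vector of a polynomial $p$, equals
\[
\big(\eps_-\max p+\eps_+\max(-p)\big)/2 .
\]
By Lemma~\ref{lem:dual} and the separating hyperplane theorem, the set contains $(\E_{P_0}[x^I])_I$. Take the corresponding $\nu_\pm$, and let $F_0\propto P_0-\nu_-+\nu_+$. The required moments of $F_0$ vanish.

Since $|\delta t|\le\eps L^2$, we have $dP_0/dU=1+o(1)$ uniformly as $\eps\to0$. Also $d\nu_\pm/dU\le2^s\eps\le\eps^{0.3}$. It follows that $\nu_-\le P_0$, that $F_0$ is a distribution, and that $|dF_0/dU-1|\le1$. Let $P'$ be the distribution proportional to $P_0-\nu_-$. Then $P_0\ge(1-\eps_-)P'$ and
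\[
F_0\ge\frac{1-\|\nu_-\|}{1-\|\nu_-\|+\|\nu_+\|}\,P'\ge(1-\eps_+)P' .
\]
So $F_0$ is an $(\eps_+,\eps_-)$-corruption of $P_0$.

Finally, $\E_U[t^2]\ge1/4$ and $\E_U[t^4]=O(1)$, so $\E_U|t|=\Omega(1)$ by H\"older's inequality. Lemma~\ref{lem:lin} gives $\dtv(P_0,U)\ge\delta\,\E_U|t|/2-O(\delta^2)=\Omega(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
It suffices to prove each of the two terms separately.

The term $\eps$ is information-theoretic. Each class contains two distributions $P_1,P_2$ at distance $\tanh(\eps)/2$, obtained by changing one parameter of the uniform distribution from $0$ to $\eps$. The normalization of $\min(P_1,P_2)$ is a $(0,\eps)$-corruption of both. The normalization of $\max(P_1,P_2)$ is an $(\eps,0)$-corruption of both. One of these is within the budgets, so error $\Omega(\eps)$ is unavoidable.

For the second term, we may assume $\eps_+\eps_->0$ and $k^2\le s$, since otherwise it is $O(\eps)$. Let $U_d$ be uniform on $\{\pm1\}^d$. For an $s$-element set $V\subseteq[d]$, let $P_V$ and $F_V$ place $P_0$ and $F_0$, respectively, on the coordinates in $V$, with the other coordinates independent and uniform. Then $P_V$ belongs to the class under consideration, $F_V$ is an $(\eps_+,\eps_-)$-corruption of $P_V$, and $\dtv(P_V,U_d)=\dtv(P_0,U)$.

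The function $g_V=dF_V/dU_d-1$ has norm at most $1$ in $L^2(U_d)$. Its Fourier expansion involves only subsets of $V$ with more than $k$ elements. Hence $g_V$ and $g_{V'}$ are orthogonal when $|V\cap V'|\le k$. For a given $V$, the fraction of $s$-element sets that meet it in more than $k$ elements is at most
\[
\binom s{k+1}(s/d)^{k+1}\le(s^2/d)^{k+1}\le d^{-(k+1)/2}.
\]
A greedy choice therefore gives a family $\mathcal V$ of at least $d^{(k+1)/2}$ sets whose functions $g_V$ are pairwise orthogonal.

Answer every query $\psi$ with $\E_{U_d}[\psi]$. By Bessel's inequality, this answer violates the tolerance $d^{-k/8}$ for at most $d^{k/4}$ of the distributions $F_V$ with $V\in\mathcal V$. So for each outcome of the algorithm's coins, all the answers are valid for all but a fraction $d^{3k/8-(k+1)/2}\le d^{-1/2}$ of the sets in $\mathcal V$.

Suppose the algorithm guarantees error less than $\dtv(P_0,U)/2$ with probability $2/3$. The answers above are valid for the uncorrupted distribution $U_d$. So with probability $2/3$ the output is that close to $U_d$, and is then too far from every $P_V$. Averaging over $V\in\mathcal V$, there is an $F_V$ on which the algorithm fails with probability at least $2/3-d^{-1/2}>1/3$. This contradiction shows that the error must be $\Omega(\delta)=\Omega(G\sqrt{\eps_+\eps_-})$.
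\end{proof}

\appendix
\section*{Appendix}

\section{Omitted Proof from Section~\ref{sec:prelims}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
Let $Y=\ip{u}{T-\E_QT}$, so that $dP/dQ=e^Y/\E_Q[e^Y]$. The tail bound gives $\|Y\|_{L^q}\le Cq\|u\|_2$ for a constant $C$ and all $q\ge1$. Using $j!\ge(j/e)^j$, we get
\[
\|e^Y-1-Y\|_{L^2}\le\sum_{j\ge2}\frac{(2Cj\|u\|_2)^j}{j!}\le\sum_{j\ge2}(2eC\|u\|_2)^j=O(\|u\|_2^2),
\]
provided that $\|u\|_2\le1/(4eC)$. Since $\E_Q[Y]=0$, this also gives $\E_Q[e^Y]=1+O(\|u\|_2^2)$. Dividing proves the expansion. The last claim follows from $2\dtv(P,Q)\le\|dP/dQ-1\|_{L^2(Q)}$.
\end{proof}

\end{document}
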